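# Approximating convex multi-objective programming problems by linear programmes of nearly optimal size

Claude

*Autonomous unpublished manuscript*

**Abstract** Benson-type algorithms enclose the upper image of a convex multi-objective programme between two polyhedra. For $p$ objectives and error $\epsilon$, these polyhedra can need on the order of $\epsilon^{-(p-1)/2}$ vertices and facets. We show that the same accuracy is attained by a multi-objective linear programme with $O(\epsilon^{-(p-1)/4}\log(1/\epsilon))$ variables and constraints. Here $p\ge2$ is fixed, the feasible set is compact and the objectives are scaled to $[0,1]$. No differentiability, strict convexity or constraint qualification is needed. The linear programme is built from the solutions of $O(\epsilon^{-(p-1)/2})$ scalar convex programmes, and its nondominated points are $\epsilon$-nondominated for the original problem. We also prove that the exponent $(p-1)/4$ cannot be lowered. The saving concerns the numbers of variables and constraints, not the number of scalar programmes or of coefficients.

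**Keywords** Multi-objective optimization · Convex optimization · Approximation algorithm · $\epsilon$-nondominated point · Extended formulation

## 1 Introduction

A multi-objective programme asks for the simultaneous minimization of $p$ functions. As these normally have no common minimizer, one looks for the nondominated points in objective space, which display the available trade-offs. For a convex problem they lie on the boundary of a convex set $\mathcal P$, called the extended feasible set or upper image. In general $\mathcal P$ is not a polyhedron and has to be approximated.

Ehrgott, Shao and Schöbel [9] carried Benson's algorithm [5] over from linear to convex problems. Their main theorem says that, on termination, $\mathcal P$ is enclosed between two polyhedra and the nondominated points of the inner one are weakly $\epsilon$-nondominated. Their construction of cuts needs differentiable data, and they leave the number of iterations open.

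Löhne, Rudloff and Ulus [13] removed the differentiability assumption. Ararat, Ulus and Umer [2] proved that a variant based on Euclidean norm minimization needs $O(\epsilon^{-(p-1)/2})$ cuts. Alshahrani [1] obtained this order for all $\ell_q$ norms with $1<q<\infty$; see also [12] for sandwich algorithms. The same order appears in the classical constructions of Dudley [8] and of Bronshtein and Ivanov [6], and it even bounds the total number of faces of a suitable approximating polytope [3]. It cannot be improved as long as polyhedra are listed by their vertices or facets.

A polyhedron can also be given as the upper image of a multi-objective linear programme (MOLP), which amounts to giving it as a projection [14]. Such extended formulations can be much smaller. Ben-Tal and Nemirovski [4] approximate a ball of fixed dimension with $O(\log(1/\epsilon))$ inequalities. Shitov [16] describes every $N$-gon with $O(N^{2/3})$ inequalities, which gives $O(\epsilon^{-1/3})$ for two objectives. Kwan, Sauermann and Zhao [11] show that $O(\sqrt N)$ inequalities suffice for $N$-gons inscribed in a circle and, with high probability, for the convex hull of $N$ random points on a sphere of fixed dimension. For arbitrary convex sets with $p\ge3$ we know of no earlier bound with an exponent below $(p-1)/2$.

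In this paper we obtain the guarantee of [9] with an MOLP that has
$$O\big(\epsilon^{-(p-1)/4}\log(1/\epsilon)\big)$$
variables and constraints. This holds for fixed $p\ge 2$ and every convex problem with a compact feasible set and objectives scaled to $[0,1]$. In terms of the number $r$ of constraints, the error thus decreases like $(\log r/r)^{4/(p-1)}$ instead of $r^{-2/(p-1)}$. The bound on the size is optimal in the worst case up to a factor $O(\log^{3/2}(1/\epsilon))$.

Several ideas are taken from earlier work. We follow [11] in dividing the boundary into patches, treating near and distant points separately, and letting different patches share constraints. That argument relies on the curvature of the sphere. Our patches are balls in Thompson's metric [17] and play the role of the Macbeath regions in [3]. The sharing is organized by random grouping, as in the count-min sketch [7]. What replaces curvature is a bound on the number of near incidences between points and patches, valid for every convex problem of our class. The lower bound adapts Rothvoß's counting argument [15], which was applied to polygons in [10].

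Section 2 fixes the notation. In Sect. 3 we recall the theorem of [9] and explain the limits of explicit descriptions. Section 4 contains the algorithm and the proof of its accuracy, and in Sect. 5 we bound the size of its output. The lower bound is proved in Sect. 6, and Sect. 7 concludes.

## 2 Convex multi-objective programming problem

For $y,y'\in\mathbb R^p$ we write $y\leqq y'$ for the componentwise order, $y\le y'$ if in addition $y\ne y'$, and $y<y'$ if all components are strictly smaller. Let $\mathbb R^p_\geqq$ be the nonnegative orthant and $e=(1,\dots,1)^T$. A point $y$ of a set $\mathcal A$ is *$\epsilon e$-nondominated* if no $y'\in\mathcal A$ satisfies $y'\le y-\epsilon e$, and *weakly* so if none satisfies $y'<y-\epsilon e$. For $\epsilon=0$ these points form the sets $\mathcal A_N$ and $\mathcal A_{WN}$.

We consider
$$\min f(x)=(f_1(x),\dots,f_p(x))^T\quad\text{s.t.}\quad x\in\mathcal X=\{x\in\mathbb R^n:g(x)\leqq0\},\tag{1}$$
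where all components of $f$ and $g$ are convex functions on $\mathbb R^n$. The *upper image* is $\mathcal P=f(\mathcal X)+\mathbb R^p_\geqq$.

**Assumption 2.1** We have $p\ge2$, the set $\mathcal X$ is nonempty and bounded, and $0\leqq f(x)\leqq e$ on $\mathcal X$.

The last condition can be arranged by translation and scaling. Boundedness is stronger than the existence of the ideal point, which is assumed in [9]; we return to this in Remark 4.7. Throughout, $d=p-1$. The letters $C$ and $c$ denote positive constants that depend only on $p$ and may change from line to line. The same dependence is allowed in $O(\cdot)$.

**Definition 2.2** An *MOLP* is a problem with affine objectives and finitely many linear equations and inequalities. Its *size* is the number of inequalities, sign constraints included.

An MOLP of size $r$ can be rewritten without equations and with at most $r+p$ variables. Indeed, the objective values and the $r$ residuals range over an affine subspace of $\mathbb R^{p+r}$ as the variables range over the solutions of the equations, and it suffices to parametrize this subspace.

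Let $\Lambda=\{\lambda\in\mathbb R^p_\geqq:e^T\lambda=1\}$ and $\varphi_{\mathcal A}(\lambda)=\inf_{y\in\mathcal A}\lambda^Ty$. For nonempty closed convex sets that are invariant under adding $\mathbb R^p_\geqq$, the separation theorem gives
$$\mathcal A+te\subseteq\mathcal A'\iff\varphi_{\mathcal A'}\le\varphi_{\mathcal A}+t\ \text{ on }\Lambda.\tag{2}$$

It is convenient to view $\mathcal P$ as an epigraph. Put $Z=[-1,1]^d$, $U=\{u\in\mathbb R^d_\geqq:\sum_iu_i\le1\}$ and
$$\lambda(u)=\Big(u_1,\dots,u_d,1-\sum_iu_i\Big)^T,\qquad y(z,t)=(t-z_1,\dots,t-z_d,t)^T.$$
Then $\lambda(U)=\Lambda$ and $\lambda(u)^Ty(z,t)=t-u^Tz$. Moreover, $y(z,t)\in\mathcal P$ if and only if $t\ge\psi(z)$, where
$$\psi(z)=\min_{x\in\mathcal X}\max\{f_1(x)+z_1,\dots,f_d(x)+z_d,f_p(x)\}.$$
This function is finite and convex on $\mathbb R^d$, and $0\le\psi\le2$ on $Z$. Since $f(\mathcal X)\subseteq[0,1]^p$, for $u\in U$ the function $\psi(z)-u^Tz$ attains its minimum $\varphi_{\mathcal P}(\lambda(u))$ at a point of $Z$.

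For $z\in Z$ and arbitrary $u\in\mathbb R^d$ define the *slack*
$$S(z,u)=\psi(z)+\chi(u)-u^Tz,\qquad\chi(u)=\max_{z'\in Z}\{u^Tz'-\psi(z')\}.$$
Each $S(\cdot,u)$ is convex and has minimum $0$ on $Z$. For $u\in U$ we have
$$S(z,u)=\lambda(u)^Ty(z,\psi(z))-\varphi_{\mathcal P}(\lambda(u))\le3.\tag{3}$$

## 3 Outer approximation algorithms and the size of their output

The algorithm of [9] maintains a polyhedron containing $\mathcal P$. It joins a vertex to a fixed interior point of $\mathcal P$ and finds the boundary point of $\mathcal P$ on this segment. The vertex is cut off if it is further than $\epsilon$ from that point. At the end, the vertices generate an outer approximation $\mathcal P^o$ and their boundary points an inner approximation $\mathcal P^i$.

**Theorem 3.1** [9, Theorem 4.3] *On termination, $\mathcal P^i\subseteq\mathcal P\subseteq\mathcal P^o$, and $\mathcal P^i_N$ consists of weakly $\epsilon e$-nondominated points of $\mathcal P$.*

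The following standard example shows that no algorithm can make such explicit descriptions small.

**Example 3.2** Let $\mathcal X=[0,1/(2d)]^d\subseteq U$ and $f(x)=y(x,(1+\|x\|^2)/2)$. Assumption 2.1 holds, and
$$\lambda(u)^Tf(x)=\tfrac12(1-\|u\|^2)+\tfrac12\|x-u\|^2\qquad(x,u\in\mathcal X).\tag{4}$$
Let $\mathcal Q$ be a polyhedron with $\mathcal P+\epsilon e\subseteq\mathcal Q\subseteq\mathcal P-\epsilon e$.

For each $u\in\mathcal X$, some vertex $y$ of $\mathcal Q$ satisfies $\lambda(u)^Ty\le\frac12(1-\|u\|^2)+\epsilon$. If one vertex serves both $u$ and $u'$, evaluation at their midpoint gives $\|u-u'\|^2\le16\epsilon$.

Similarly, each point $f(x)-2\epsilon e$ violates a facet inequality of $\mathcal Q$. If one inequality serves both $x$ and $x'$, it is also violated by
$$f\big(\tfrac{x+x'}2\big)+\big(\tfrac18\|x-x'\|^2-2\epsilon\big)e,$$
so that $\|x-x'\|^2<24\epsilon$. Hence $\mathcal Q$ has at least $c\epsilon^{-d/2}$ vertices and at least $c\epsilon^{-d/2}$ facets.

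Our algorithm starts from an explicit inner approximation. We use the construction of [6, 8] in the following form.

**Proposition 3.3** *Let Assumption 2.1 hold and $0<\epsilon\le1$. By solving $O(\epsilon^{-d/2})$ scalar convex programmes one obtains points $x^w\in\mathcal X$ such that $\mathcal P^0=\operatorname{conv}\{f(x^w)\}+\mathbb R^p_\geqq$ satisfies*
$$\varphi_{\mathcal P}\le\varphi_{\mathcal P^0}\le\varphi_{\mathcal P}+\epsilon/4\quad\text{on }\Lambda.$$

*Proof* Take a grid of $O(\epsilon^{-d/2})$ points $w$ that comes within distance $\sqrt\epsilon$ of every point of $[-1,2]^d$. Let $(x^w,z^w)$ minimize
$$\max\{f_1(x)+z_1,\dots,f_d(x)+z_d,f_p(x)\}+\tfrac12\|z-w\|^2$$
over $\mathcal X\times\mathbb R^d$. Then $f(x^w)\leqq y(z^w,\psi(z^w))$, and $u^w=w-z^w$ is a subgradient of $\psi$ at $z^w$.

Given $u\in U$, let $z\in Z$ minimize $\psi(z)-u^Tz$ and choose $w$ within distance $\sqrt\epsilon$ of $z+u$. Then
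$$\lambda(u)^Tf(x^w)-\varphi_{\mathcal P}(\lambda(u))\le(u^w-u)^T(z^w-z)\le\tfrac14\|w-u-z\|^2\le\epsilon/4.$$
The other inequality follows from $\mathcal P^0\subseteq\mathcal P$. □

## 4 An algorithm that returns a small MOLP

The usual inner approximation is generated by the points $\sum_v\theta_vy^v$ with $\sum_v\theta_v=1$ and $\theta_v\ge0$ for every $v$. We drop these sign constraints. Instead we sort the points into few groups, in several different ways, and require the total weight of each group to be nonnegative.

For a given weighted sum, only the nearly optimal points are critical. If these lie in different groups, their weights can be read off from the group totals. Distant points distort this reading, but they have enough slack to pay for the error.

The set $\mathcal P^0$ is itself the upper image of a problem satisfying Assumption 2.1. **In Sects. 4 and 5, the functions $\psi$, $\chi$ and $S$ belong to $\mathcal P^0$.** For $\delta>0$ put
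$$W_\delta(u)=\{z\in Z:S(z,u)\le\delta\},\qquad\operatorname{dist}_\delta(u,u')=\max_{z\in Z}\left|\ln\frac{S(z,u)+\delta}{S(z,u')+\delta}\right|.$$
The *cap* $W_\delta(u)$ is compact and convex with nonempty interior. The function $\operatorname{dist}_\delta$ is a metric on $\mathbb R^d$, and $\operatorname{dist}_\delta(u,u')\le2\|u-u'\|_1/\delta$.

Fix $\rho=1/(4p)$. A *net* $\mathcal N_\delta$ is a maximal subset of $U$ whose points have mutual distances $\operatorname{dist}_\delta>\rho$. It is finite, and every $u\in U$ is within distance $\rho$ of one of its points. We call a pair $\alpha=(\delta,b)$ with $b\in\mathcal N_\delta$ a *patch*, and say that it *covers* $u$ if $\operatorname{dist}_\delta(u,b)\le\rho$.

**Proposition 4.1** *For each patch $\alpha=(\delta,b)$ there is a set $\Gamma_\alpha$ of $2p$ functions on $Z$ with the following properties.*

*(i) If $\alpha$ covers $u$, then $S(\cdot,u)\in\operatorname{conv}\Gamma_\alpha$.*

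*(ii) Every $\gamma\in\Gamma_\alpha$ satisfies $\frac12(S(z,b)-\delta)\le\gamma(z)\le\frac12(3S(z,b)+\delta)$ on $Z$.*

*Proof* Equip the $p$-dimensional space of affine functions on $Z$ with the norm $\max_{z\in Z}|\ell(z)|/(S(z,b)+\delta)$. By Auerbach's lemma it has a basis $\ell_1,\dots,\ell_p$ of unit vectors whose coordinate functionals have norm one. Let $\Gamma_\alpha$ consist of the functions $S(\cdot,b)\pm\ell_j/2$. Then (ii) holds.

If $\alpha$ covers $u$, the function $S(\cdot,u)-S(\cdot,b)$ is affine and has norm at most $\exp(\rho)-1\le1/(2p)$. The absolute values of its coordinates therefore sum to at most $1/2$, which gives (i). □

**Algorithm 4.2** (Approximation of a convex problem by a small MOLP)

**Initialization.**

**(i1)** Compute $\mathcal P^0$ as in Proposition 3.3.

**(i2)** Let $\eta$ be the power of two with $\epsilon/8<\eta\le\epsilon/4$. Set $\mathcal D=\{\eta,2\eta,4\eta,\dots,1\}$ and $m=\lceil\eta^{-d/4}\rceil$.

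**(i3)** Choose a net $\mathcal N_\delta$ for each $\delta\in\mathcal D$, and a set $\Gamma_\alpha$ for each of the resulting patches.

**Selection steps.**

**(k1)** Let $\nu(z)$ be the number of patches $(\delta,b)$ with $S(z,b)\le40\delta$. For each $a\in\mathcal N_\eta$ choose a point $v_a\in W_\eta(a)$ that minimizes $\nu$ on this cap. Let $V$ be the set of chosen points.

**(k2)** For $\alpha=(\delta,b)$ put $V_\alpha(t)=\{v\in V:S(v,b)\le t\delta\}$. Call $\alpha$ *light* if $|V_\alpha(9)|\le m$. Let $V'_\alpha=V_\alpha(1)$ if $\alpha$ is light, and $V'_\alpha=\emptyset$ otherwise. The set $\mathcal B$ of *active* patches consists of those that satisfy both of the following conditions:

- $\alpha$ is light or $\delta=\eta$;
- $|V_\alpha(40)|>m$ or $\delta=1$.

**(k3)** Set $R=\lceil8\ln(2|\mathcal B||V|)\rceil$. Choose maps $h_1,\dots,h_R:V\to\{1,\dots,4m\}$ such that, for all $\alpha\in\mathcal B$ and $v\in V'_\alpha$, the set
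$$K_\alpha(v)=\{k:h_k(v')\ne h_k(v)\text{ for all }v'\in V_\alpha(9)\setminus\{v\}\}$$
has at least $R/2$ elements.

**Results.**

**(r1)** For $\theta\in\mathbb R^V$ define the linear forms
$$s_{kj}(\theta)=\sum_{v:\,h_k(v)=j}\theta_v,\qquad\hat\theta_{\alpha,v}=\frac1{|K_\alpha(v)|}\sum_{k\in K_\alpha(v)}s_{k,h_k(v)}(\theta).$$
Return the MOLP
$$\min\ \sum_{v\in V}\theta_v\,y(v,\psi(v))+\tfrac\eta2e$$
subject to $\sum_v\theta_v=1$ and
$$s_{kj}(\theta)\ge0\qquad(1\le k\le R,\ 1\le j\le4m),\tag{5}$$
$$\sum_{v\in V}\theta_v\gamma(v)+\frac\eta2\ \ge\sum_{v\in V'_\alpha}\hat\theta_{\alpha,v}\gamma(v)\qquad(\alpha\in\mathcal B,\ \gamma\in\Gamma_\alpha).\tag{6}$$

**(r2)** Let $\mathcal P^i$ be the upper image of this MOLP and $\mathcal P^o=\mathcal P^i-\epsilon e$.

After Step (i1) the algorithm works only with piecewise linear functions determined by $\mathcal P^0$. We do not analyse the arithmetic cost of these steps.

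**Theorem 4.3** *Let Assumption 2.1 hold and $0<\epsilon\le1/2$. Algorithm 4.2 accesses problem (1) only through $O(\epsilon^{-(p-1)/2})$ scalar convex programmes, and its output has the following properties.*

*(i) $\mathcal P^i\subseteq\mathcal P\subseteq\mathcal P^o$.*

*(ii) Every point of $\mathcal P^i_{WN}$ is an $\epsilon e$-nondominated point of $\mathcal P$.*

*(iii) The MOLP has size at most $C\epsilon^{-(p-1)/4}\ln(1/\epsilon)$. It can be written with a number of variables of the same order.*

We prove (i) and (ii) here and (iii) in Sect. 5. First we check that the selection steps work as intended.

**Proposition 4.4** *Every $u\in U$ is covered by an active patch. Independent uniformly random maps $h_k$ satisfy the requirement of Step (k3) with probability at least $1/2$.*

*Proof* For each $\delta\in\mathcal D$ choose a patch $(\delta,b_\delta)$ covering $u$. Let $\delta$ be the largest scale at which this patch is light, and let $\delta=\eta$ if there is no such scale. The first condition in (k2) holds, and so does the second if $\delta=1$.

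If $\delta<1$, the patch $(2\delta,b_{2\delta})$ is not light. Hence more than $m$ points $v\in V$ satisfy $S(v,b_{2\delta})\le18\delta$. For each of them,
$$S(v,b_\delta)\le\exp(\rho)\,(S(v,u)+\delta)\le\exp(2\rho)\,(S(v,b_{2\delta})+2\delta)\le40\delta.$$
Thus $(\delta,b_\delta)$ is active.

Now let $\alpha\in\mathcal B$ and $v\in V'_\alpha$. Since $|V_\alpha(9)|\le m$, the independent events $k\notin K_\alpha(v)$ each have probability at most $1/4$. Hoeffding's inequality bounds the probability of $|K_\alpha(v)|<R/2$ by $\exp(-R/8)$. There are at most $|\mathcal B||V|$ pairs $(\alpha,v)$, so the union bound finishes the proof. □

**Proposition 4.5** *Every unit vector of $\mathbb R^V$ is feasible for the MOLP.*

*Proof* Let $\theta$ be the unit vector belonging to $w\in V$. Only (6) needs to be checked. Let $\alpha=(\delta,b)\in\mathcal B$ and $\gamma\in\Gamma_\alpha$. We use Proposition 4.1(ii) in each of three cases.

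If $\alpha$ is not light, then $\delta=\eta$ and $V'_\alpha=\emptyset$. So (6) follows from $\gamma(w)\ge-\eta/2$.

Suppose that $\alpha$ is light and $w\in V_\alpha(9)$. By the definition of $K_\alpha(v)$, the value $\hat\theta_{\alpha,v}$ is $1$ for $v=w$ and $0$ for every other $v\in V'_\alpha$. If $w\in V'_\alpha$, the right-hand side of (6) equals $\gamma(w)$. Otherwise it equals $0$, and $\gamma(w)\ge0$ because $S(w,b)>\delta$.

Finally, suppose that $\alpha$ is light and $w\notin V_\alpha(9)$. For each $k$, at most one $v\in V'_\alpha$ satisfies both $k\in K_\alpha(v)$ and $h_k(v)=h_k(w)$. Therefore
$$\sum_{v\in V'_\alpha}\hat\theta_{\alpha,v}\le R\cdot\frac2R=2.$$
These terms are nonnegative and $\gamma\le2\delta$ on $V'_\alpha$, so the right-hand side of (6) is at most $4\delta$. On the other hand, $\gamma(w)\ge\frac12(9\delta-\delta)=4\delta$. □

**Proposition 4.6** *On $\Lambda$ we have $\varphi_{\mathcal P^0}\le\varphi_{\mathcal P^i}\le\varphi_{\mathcal P^0}+\frac52\eta$.*

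*Proof* Let $u\in U$, and let $\theta$ be feasible with objective vector $y$. Choose an active patch $\alpha$ covering $u$. By Proposition 4.1(i), a convex combination of the inequalities (6) reads
$$\sum_{v\in V}\theta_vS(v,u)+\frac\eta2\ \ge\sum_{v\in V'_\alpha}\hat\theta_{\alpha,v}S(v,u).$$
The right-hand side is nonnegative by (5). By (3) and $\sum_v\theta_v=1$, the left-hand side equals $\lambda(u)^Ty-\varphi_{\mathcal P^0}(\lambda(u))$. This proves the first inequality.

Next choose $a\in\mathcal N_\eta$ with $\operatorname{dist}_\eta(u,a)\le\rho$. Then $S(v_a,u)\le2\eta\exp(\rho)-\eta\le2\eta$. The unit vector belonging to $v_a$ is feasible by Proposition 4.5, and it gives the second inequality. □

*Proof of Theorem 4.3(i) and (ii)* Propositions 3.3 and 4.6, together with (2) and $\eta\le\epsilon/4$, yield
$$\mathcal P+\tfrac78\epsilon e\subseteq\mathcal P^i\subseteq\mathcal P^0\subseteq\mathcal P.$$
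This implies (i). If $y\in\mathcal P^i$ and some $y'\in\mathcal P$ satisfies $y'\leqq y-\epsilon e$, then $y'+\frac78\epsilon e$ belongs to $\mathcal P^i$ and is strictly smaller than $y$. Hence $y\notin\mathcal P^i_{WN}$, which proves (ii). □

**Remark 4.7** A chosen point $y\in\mathcal P^i$ can be realized in decision space. Since $y\in\mathcal P^0$, one linear programme gives convex weights $\mu_w$ with $\sum_w\mu_wf(x^w)\leqq y$. Then $x=\sum_w\mu_wx^w$ is feasible and $f(x)\leqq y$.

The steps after (i1) can also be applied, after scaling, to the inner approximation in Theorem 3.1, even if $\mathcal X$ is unbounded. If its vertices lie in a cube of side $D\ge2\epsilon$, the additional error is at most $\epsilon$ and the size is $O((D/\epsilon)^{d/4}\ln(D/\epsilon))$.

## 5 Bounding the number of constraints

The MOLP has $4mR+2p|\mathcal B|$ inequalities, so we have to bound the number of active patches. The difficulty is that caps can overlap heavily. A corner of $\mathcal P^0$ may lie in many caps, and the cap of a flat face may contain many points of $V$.

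We show that the total number of such incidences is nevertheless small. The first step is the familiar Plancherel estimate for averages over hyperplanes. The nonnegativity of $S$ allows us to remove the low frequencies that would otherwise spoil it.

**Proposition 5.1** *Let $F$ on $Z$ and $G$ on $\mathbb R^d$ be nonnegative bounded measurable functions with bounded support. For every $\delta>0$,*
$$\iint_{S(z,u)\le\delta}F(z)G(u)\,dz\,du\le C\delta^{d/2}\|F\|_2\|G\|_2.$$

*Proof* Fix a smooth function $\kappa\ge0$ that is supported in $[-1,2]$ and equals $1$ on $[0,1]$. Write $\kappa(t)=\int\hat\kappa(\tau)\exp(\mathrm i\tau t)\,d\tau$, where $\hat\kappa$ is integrable. Put
$$\kappa_d(t)=\sum_{j=0}^d(-1)^j\binom dj\kappa(t+3j)=\int\hat\kappa(\tau)\,(1-\exp(3\mathrm i\tau))^d\exp(\mathrm i\tau t)\,d\tau.$$
For $t\ge0$ we have $\kappa_d(t)=\kappa(t)$. Since $S\ge0$, the integral in the statement is at most
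$$\iint F(z)G(u)\,\kappa_d(S(z,u)/\delta)\,dz\,du=\int\hat\kappa(\tau)\,(1-\exp(3\mathrm i\tau))^dJ(\tau)\,d\tau,$$
where
$$J(\tau)=\iint\big[F(z)\exp(\mathrm i\tau\psi(z)/\delta)\big]\big[G(u)\exp(\mathrm i\tau\chi(u)/\delta)\big]\exp(-\mathrm i\tau u^Tz/\delta)\,dz\,du.$$
The two bracketed functions have the same $L^2$ norms as $F$ and $G$. The Cauchy–Schwarz inequality and Plancherel's theorem give, for $\tau\neq0$,
$$|J(\tau)|\le(2\pi\delta/|\tau|)^{d/2}\|F\|_2\|G\|_2.$$
Finally, $|1-\exp(3\mathrm i\tau)|^d\le\min\{2,3|\tau|\}^d\le(6|\tau|)^{d/2}$. The claim follows with $C=(12\pi)^{d/2}\|\hat\kappa\|_1$. □

For $b\in\mathcal N_\delta$ let $T_\delta(b)=\{u\in\mathbb R^d:\operatorname{dist}_\delta(u,b)\le\rho/2\}$. For fixed $\delta$ these balls are pairwise disjoint.

**Proposition 5.2** *Let $\delta\in\mathcal D$ and $b\in\mathcal N_\delta$.*

*(i) If $u\in T_\delta(b)$ and $t\ge\delta$, then $W_t(b)\subseteq W_{3t}(u)$.*

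*(ii) $T_\delta(b)\subseteq[-1,2]^d$.*

*(iii) $\operatorname{vol}T_\delta(b)\cdot\operatorname{vol}W_\delta(b)\ge c\delta^d$.*

*Proof* (i) For $z\in W_t(b)$ we have $S(z,u)\le2(t+\delta)-\delta\le3t$.

(ii) Let $u\in T_\delta(b)$. By (3), $|S(z,u)-S(z,b)|\le4(\exp(\rho/2)-1)\le1$ on $Z$. This difference is affine in $z$, and its oscillation on $Z$ is $2\|u-b\|_1$. Hence $\|u-b\|_1\le1$.

(iii) Write $W=W_\delta(b)$ and $\sigma=\rho/8$. Suppose that $h\in\mathbb R^d$ satisfies
$$|h^T(z-z')|\le\sigma\delta\quad\text{for all }z,z'\in W.\tag{7}$$
Choose $z_0$ with $S(z_0,b)=0$. If $S(z,b)>\delta$, convexity shows that $z_0+\frac{\delta}{S(z,b)}(z-z_0)\in W$. Therefore
$$|h^T(z-z_0)|\le\sigma\max\{\delta,S(z,b)\}\quad\text{for all }z\in Z.$$
We also have the identity
$$S(z,b+h)=S(z,b)-h^T(z-z_0)+S(z_0,b+h).$$
Evaluating it at a zero $z_1$ of $S(\cdot,b+h)$ gives
$$0\le S(z_0,b+h)\le\sigma\max\{\delta,S(z_1,b)\}-S(z_1,b)\le\sigma\delta.$$
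Consequently $|S(z,b+h)-S(z,b)|\le\frac\rho4(S(z,b)+\delta)$ on $Z$, and so $b+h\in T_\delta(b)$.

By John's theorem there are a point $\bar z$ and an ellipsoid $E$ centred at the origin with $\bar z+E\subseteq W\subseteq\bar z+dE$. Every $h\in\frac{\sigma\delta}{2d}E^\circ$ satisfies (7), where $E^\circ$ is the polar ellipsoid. Since $\operatorname{vol}E\cdot\operatorname{vol}E^\circ$ depends only on $d$, the claim follows. □

We now spread a unit mass over each cap and over each ball:
$$F_\delta=\sum_{b\in\mathcal N_\delta}\frac{\mathbf 1_{W_\delta(b)}}{\operatorname{vol}W_\delta(b)},\qquad G_\delta=\sum_{b\in\mathcal N_\delta}\frac{\mathbf 1_{T_\delta(b)}}{\operatorname{vol}T_\delta(b)}.$$

**Proposition 5.3** *For $\delta\in\mathcal D$, each of $\|F_\delta\|_2$, $\|G_\delta\|_2$ and $|\mathcal N_\delta|$ is at most $C\delta^{-d/2}$.*

*Proof* The disjointness of the balls and Propositions 5.2 and 5.1 give
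$$\begin{aligned}\|G_\delta\|_2^2&=\sum_b\frac1{\operatorname{vol}T_\delta(b)}\le C\delta^{-d}\sum_b\operatorname{vol}W_\delta(b)\\&\le C\delta^{-d}\iint_{S\le3\delta}\mathbf 1_Z(z)\,G_\delta(u)\,dz\,du\le C\delta^{-d/2}\|G_\delta\|_2.\end{aligned}$$
Likewise, for $z\in Z$,
$$F_\delta(z)\le C\delta^{-d}\sum_{b:\,z\in W_\delta(b)}\operatorname{vol}T_\delta(b)\le C\delta^{-d}\operatorname{vol}\{u\in[-1,2]^d:S(z,u)\le3\delta\}.$$
Multiplying by $F_\delta(z)$, integrating and applying Proposition 5.1 yields $\|F_\delta\|_2^2\le C\delta^{-d/2}\|F_\delta\|_2$. Finally, $|\mathcal N_\delta|=\int_ZF_\delta\le2^{d/2}\|F_\delta\|_2$. □

**Proposition 5.4** *Summing over all patches, we have $\sum_\alpha|V_\alpha(40)|\le C|\mathcal D|\eta^{-d/2}$.*

*Proof* The sum equals $\sum_{v\in V}\nu(v)$. By Step (k1), $\nu(v_a)$ is at most the mean of $\nu$ over $W_\eta(a)$. So the sum is at most $\int_ZF_\eta\,\nu$. By Proposition 5.2(i),
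$$\nu(z)\le\sum_{\delta\in\mathcal D}\int_{\{u:\,S(z,u)\le120\delta\}}G_\delta(u)\,du.$$
Propositions 5.1 and 5.3 now give
$$\int_ZF_\eta\,\nu\le C\sum_{\delta\in\mathcal D}\delta^{d/2}\|F_\eta\|_2\|G_\delta\|_2\le C|\mathcal D|\eta^{-d/2}.\qquad\square$$

*Proof of Theorem 4.3(iii)* An active patch has scale $1$ or satisfies $|V_\alpha(40)|>m$. Hence
$$|\mathcal B|\le|\mathcal N_1|+C|\mathcal D|\eta^{-d/2}/m\le C\eta^{-d/4}\ln(1/\eta).$$
Since $|V|\le|\mathcal N_\eta|\le C\eta^{-d/2}$, we also have $R\le C\ln(1/\eta)$. Therefore
$$4mR+2p|\mathcal B|\le C\epsilon^{-d/4}\ln(1/\epsilon).$$
The statement about variables follows from the observation after Definition 2.2. □

The result carries over to arbitrary convex bodies.

**Corollary 5.5** *Let $p\ge2$, let $K\subseteq[0,1]^p$ be nonempty, compact and convex, and let $0<\epsilon\le1/2$. There is a polytope $Q$ with $K\subseteq Q\subseteq K+[-\epsilon,\epsilon]^p$ that is a projection of a polyhedron with at most $C\epsilon^{-(p-1)/4}\ln(1/\epsilon)$ inequalities.*

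*Proof* Apply Theorem 4.3 with $\mathcal X=K$ to each of the $2^p$ problems in which $f_i(x)$ is either $x_i$ or $1-x_i$. Transform the sets $\mathcal P^o$ back to the coordinates $x$, and let $Q$ be their intersection. Then $K\subseteq Q$. Every $\lambda\in\mathbb R^p$ lies in one of the orthants, so $\inf_{x\in Q}\lambda^Tx\ge\min_{x\in K}\lambda^Tx-\epsilon\|\lambda\|_1$. This gives the other inclusion. The numbers of inequalities add up under intersection. □

## 6 A lower bound

We now show that the exponent in Theorem 4.3 is the right one, however the MOLP is constructed. The proof combines Yannakakis's factorization of slacks [18] with the rounding argument of [15].

**Theorem 6.1** *For every $p\ge2$ and every sufficiently small $\epsilon>0$ there is a problem satisfying Assumption 2.1 with the following property. Every MOLP whose upper image $\mathcal Q$ satisfies $\mathcal P+\epsilon e\subseteq\mathcal Q\subseteq\mathcal P-\epsilon e$ has size at least*
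$$c\,\epsilon^{-(p-1)/4}\big/\sqrt{\ln(1/\epsilon)}.$$

*Proof* Let $H$ be the grid of spacing $\sqrt{6\epsilon}$ in $[0,1/(2d)]^d$. Its cardinality $N$ satisfies $c\epsilon^{-d/2}\le N\le C\epsilon^{-d/2}$. Let $f$ be as in Example 3.2, and for $u\in H$ put
$$q^u=f(u)+\epsilon e,\qquad\beta_u=\lambda(u)^Tf(u)+2\epsilon.$$
By (4),
$$\lambda(u)^Tq^x-\beta_u=\tfrac12\|x-u\|^2-\epsilon\qquad(x,u\in H).\tag{8}$$

For each nonempty proper subset $I\subset H$, consider the problem of minimizing the coordinate functions over $\operatorname{conv}f(I)$. Suppose that each of these problems is approximated, in the sense of the theorem, by an MOLP of size $r$. Fix $I$ and the corresponding set $\mathcal Q$. Then $q^x\in\mathcal Q$ for $x\in I$. For $u\in H\setminus I$, the inequality $\lambda(u)^Ty\ge\beta_u$ is valid on $\mathcal Q$, because distinct grid points satisfy $\frac12\|x-u\|^2\ge3\epsilon$.

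By Farkas' lemma, the slack of this inequality at a feasible objective vector is a nonnegative combination of the $r$ residuals and the constant $1$. The coefficients depend only on $u$. Each $q^x$ with $x\in I$ is such an objective vector plus an element of $\mathbb R^p_\geqq$. Hence there are $a_u,\xi_x\in\mathbb R^{r+p+1}_\geqq$ with
$$\lambda(u)^Tq^x-\beta_u=a_u^T\xi_x\qquad(u\in H\setminus I,\ x\in I).$$
By (8) these numbers are at most $1$. If a coordinate vanishes in all $a_u$, set it to zero in all $\xi_x$. Rescale every other coordinate so that its maximum over the $a_u$ is $1$. Then all $a_u$ and $\xi_x$ have entries in $[0,1]$.

Put $s=r+2p+2$ and
$$w_u=(\lambda(u),\beta_u,a_u)\in[0,2]^s,\qquad\omega(x,\xi)=(q^x,-1,-\xi).$$
Among the $w_u$ choose a basis $w^1,\dots,w^k$ of their span that spans a parallelepiped of maximal volume. By Cramer's rule, every $w_u$ is a combination of the $w^j$ with coefficients in $[-1,1]$. Round the entries of $w^j$ down to multiples of $\zeta=\epsilon/(5s^2)$, and call the result $\tilde w^j$. We claim that a point $x\in H$ belongs to $I$ if and only if
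$$\text{there is }\xi\in[0,1]^{r+p+1}\text{ with }|\omega(x,\xi)^T\tilde w^j|\le2s\zeta\text{ for }j=1,\dots,k.\tag{9}$$

Rounding changes each of these products by at most $2s\zeta$. If $x\in I$, the unrounded products vanish for $\xi=\xi_x$, so (9) holds. If $x\notin I$ and (9) holds, then $|\omega(x,\xi)^Tw_x|\le4s^2\zeta<\epsilon$. But (8) gives $\omega(x,\xi)^Tw_x=-\epsilon-a_x^T\xi\le-\epsilon$, a contradiction. This proves the claim.

Thus $I$ is determined by the rounded vectors, which we pad with zero rows to an $s\times s$ matrix. Counting these matrices gives
$$2^N-2\le(1+10s^2/\epsilon)^{s^2}.$$
Either $s>N$, or taking logarithms yields $s^2\ge cN/\ln(1/\epsilon)$. In both cases $r=s-2p-2$ satisfies the stated bound for small $\epsilon$. □

In this proof $q^x\in\mathcal Q$ holds exactly for $x\in I$. Hence any format for the approximation needs at least $c\epsilon^{-(p-1)/2}$ bits in the worst case. Our MOLP is consistent with this, since its constraint matrix is in general dense.

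## 7 Conclusion

We have strengthened the approximation theorem of Ehrgott, Shao and Schöbel for convex problems with a compact feasible set and a fixed number $p\ge2$ of objectives scaled to $[0,1]$. The inner and outer approximations can be taken to be upper images of MOLPs with $O(\epsilon^{-(p-1)/4}\ln(1/\epsilon))$ variables and constraints. Up to the logarithm, this is the square root of what descriptions by vertices or facets require in the worst case, and no smaller exponent is possible.

A factor of order $\ln^{3/2}(1/\epsilon)$ remains between the upper and lower bounds. We have not optimized the dependence of the constants on $p$, and we have not tested the algorithm numerically. It would also be of interest to know how much smaller the approximation can be made if semidefinite constraints are allowed.
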